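# Locating the Local Minima of SVMs Trained on Sloppy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SloppySvm algorithm of Stempfel and Ralaivola corrects the hinge loss for class-dependent label noise, smooths it over a width $h$, and returns a local minimum of the resulting nonconvex functional. We determine how bad such a local minimum can be in a Hilbert space. Consider $n$ examples of norm at most $R$, regularization parameter $C$, and $\kappa=CR^2$ between a constant and $n$. If both classes are noisy, the worst-case excess of the noise-free SVM objective has exact order $\min\{1,\,h+\kappa^3/(nh)^2\}$, and gradient descent started at the origin attains this order. Smoothing is thus a statistical necessity, and the best width has order $\kappa n^{-2/3}$. On data separable with margin $\rho$, the sample size from which all local minima classify well has order $\rho^{-3}/h$. It drops to $\rho^{-2}$, with no smoothing needed, when only one class is noisy.

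## 1 Introduction

We study the local minima of the functional that Stempfel and Ralaivola [17] introduced to learn a Support Vector Machine (SVM) from sloppy labels, that is, labels flipped with a probability that depends on the class. Their functional is nonconvex, but its values are uniformly close to those of the noise-free SVM functional. This justifies its *global* minimizer. Their algorithm, however, rounds the corner of the hinge over a width $h$, following [2], and computes a *local* minimum. Closeness of values says nothing about such a point.

The width $h$ is introduced in [17] only to make the functional differentiable, so one might expect smaller widths to be better. We show that $h$ decides whether the local minima can be trusted. For any nonzero noise and any fixed, large enough $CR^2$, they all approach the noise-free SVM, uniformly over distributions, if and only if $h\to0$ and $nh\to\infty$. We obtain the exact rate, with no logarithmic gap. The best width lies below $n^{-1/2}$, a range in which the known dimension-free bounds on gradients give no information.

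Section 2 states the problem and recalls what is known. Section 3 proves the upper bound, through an inequality that holds for other losses too, and then a matching lower bound. Section 4 treats the classification error on separable data, where learning from positive and unlabeled examples turns out to be easier than the general case.

## 2 Formal Setting and Motivations

### 2.1 Notation

The input space $\mathcal X$ is an infinite-dimensional Hilbert space. The noise-free sample $\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $D$ on $\mathcal X\times\{-1,+1\}$ with $\|x\|\le R$. The learner observes $t_i=\sigma_iy_i$, where the signs $\sigma_i$ are drawn independently and $\mathbb P(\sigma_i=-1)=\eta^{y_i}$. The noise vector $\eta=[\eta^+\ \eta^-]\neq0$ is known and fixed, with $\eta^++\eta^-<1$, and $K=1/(1-\eta^+-\eta^-)$. The noise is *two-sided* if $\eta^+\eta^->0$ and *one-sided* otherwise. One-sided noise models positive and unlabeled data [17].

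Let $L_0(\gamma)=\max(0,1-\gamma)$. For $0<h\le1/2$, let $L_h(\gamma)=(1+h-\gamma)^2/(4h)$ if $|1-\gamma|\le h$, and $L_h=L_0$ elsewhere. Then $0\le L_h-L_0\le h/4$. The function $p=-L_h'$ equals $1$ below $1-h$, equals $0$ above $1+h$, and is affine in between. With $\lambda=1/C$, the noise-free and SloppySvm functionals, divided by $C$, are

$$F_h(w)=\frac\lambda2\|w\|^2+\frac1n\sum_{i}L_h(y_i\langle w,x_i\rangle),$$

$$\hat F_h(w)=\frac\lambda2\|w\|^2+\frac Kn\sum_{i}\Big[(1-\eta^{-t_i})L_h(t_i\langle w,x_i\rangle)-\eta^{t_i}L_h(-t_i\langle w,x_i\rangle)\Big].$$

Both are invariant under $(x,w,C)\mapsto(cx,w/c,C/c^2)$, so $C$ and $R$ matter only through $\kappa=CR^2$. Let $w^*$ minimize $F_0$. The *excess* of $w$ is

$$\Delta(w)=F_0(w)-F_0(w^*)\ \ge\ \tfrac\lambda2\|w-w^*\|^2. \tag{1}$$

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\eta$, and $1/0=\infty$.

**Tackled problem.** For $0\le h\le1/2$, we seek the order of

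$$\mathcal E(n,\kappa,h)=\sup_D\ \mathbb E\,\sup\{\Delta(w): w\text{ is a local minimum of }\hat F_h\}.$$

### 2.2 Main Motivation: Guarantees for What the Solver Returns

Later work on label noise has mostly avoided these local minima. Natarajan et al. [13] extend the correction to general losses. They analyze global minimizers, convex proxies and one-pass gradient descent. Others replace the hinge by a loss whose correction stays convex [5, 14]. These methods show that learning is possible, but do not say what SloppySvm returns.

Guarantees for all stationary points exist under sparsity or when the dimension is small compared with $n$ [9, 12], including for logistic regression with noisy labels [16]. Nonsmooth losses are covered when they are weakly convex [4], which $\hat F_0$ need not be, or when the dimension is fixed [18]. Wang, Díaz and Jiang [19] find spurious empirical minima near saddle points of a population risk. Here the mean functional is strongly convex and has no saddle point.

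The closest work is that of Foster, Sekhari and Sridharan [6]. They show that dimension-free uniform convergence of gradients holds for smooth losses and can fail for nonsmooth ones. For $R=1$, their method bounds $\|\nabla\hat F_h-\nabla F_h\|$ on a ball of radius $W$ by $O((1+W/h)/\sqrt n)$. This yields $\Delta\lesssim h+\kappa^2/(nh^2)$. Shrinking the ball around the minimizer of $F_h$ helps only if $h\gtrsim\kappa/\sqrt n$. For fixed $\kappa$, this route says nothing when $h\ll n^{-1/2}$, and its best rate is $n^{-1/2}$. We will see that the true threshold is $h\asymp1/n$ and the true rate is $n^{-2/3}$.

## 3 Proposed Analysis

### 3.1 The Gradient of the SloppySvm Functional

Let $z_i=y_ix_i$, $\gamma_i=\langle w,z_i\rangle$ and $\xi_i=K(\mathbb I_{\sigma_i=-1}-\eta^{y_i})$. Given the noise-free sample, the $\xi_i$ are independent and centered, and each lies in an interval of length $K$. Checking both values of $\sigma_i$ shows that the $i$-th corrected loss equals $L_h(\gamma_i)+\xi_i[L_h(-\gamma_i)-L_h(\gamma_i)]$. Since $p(\gamma)+p(-\gamma)=1+p(|\gamma|)$,

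$$\nabla\hat F_h(w)=\lambda w-\frac1n\sum_i\Big[p(\gamma_i)-\xi_i\big(1+p(|\gamma_i|)\big)\Big]z_i. \tag{2}$$

We call $w$ *stationary* if (2) vanishes. When $h=0$, the value $p(1)$ may be replaced in each term by any number in $[0,1]$, the same for identical examples. Local minima are then stationary, by Clarke's sum rule [3] applied after grouping identical examples. One-sided directional derivatives are also given by (2) with such a choice.

Let $N_0=\frac1n\sum_i\xi_iz_i$, so that $\mathbb E\|N_0\|^2\le K^2R^2/(4n)$. We begin with a crude bound.

**Lemma 1.** *Every stationary point satisfies $F_h(w)\le1+3K/2+\|N_0\|^2/(2\lambda)$. Hence $\mathcal E\lesssim1$ when $\kappa\le n$.*

*Proof.* By convexity, $p(\gamma)\gamma\le L_h(0)-L_h(\gamma)=1-L_h(\gamma)$. Moreover $|\xi_ip(|\gamma_i|)\gamma_i|\le3K/2$. Taking the inner product of (2) with $w$ gives

$$\lambda\|w\|^2+\frac1n\sum_iL_h(\gamma_i)\le1+\frac{3K}2+\|N_0\|\|w\|.$$

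The last term is at most $\lambda\|w\|^2/2+\|N_0\|^2/(2\lambda)$. Finally, $\Delta\le F_0\le F_h$. □

### 3.2 Closeness of All Stationary Points to the Noise-Free SVM

We first recall the results that we rely on.

**Theorem 1 (McDiarmid [11]).** *Let $f$ be a function of independent random variables that changes by at most $c_i$ when the $i$-th variable is changed. Then $\mathbb E\exp(f-\mathbb Ef)\le\exp(\sum_ic_i^2/8)$.*

**Theorem 2 (Ledoux and Talagrand [8]; Bartlett and Mendelson [1]).** *Let $\|z_i\|\le1$.*

- *If $\varphi_i$ is $\Lambda_i$-Lipschitz, $B$ is a ball of radius $r$, and the $\epsilon_i$ are independent uniform signs, then $\mathbb E\sup_{w\in B}\sum_i\epsilon_i\varphi_i(\langle w,z_i\rangle)\le r(\sum_i\Lambda_i^2)^{1/2}$.*
- *If $(z_i,\zeta_i)$ are i.i.d. copies of $(z,\zeta)$ with $\zeta\in\{0,1\}$, then with probability at least $0.9$, for all $\|w\|\le W$,*

$$\mathbb P(\zeta=1,\langle w,z\rangle\le0)\le\frac1n\#\{i:\zeta_i=1,\ \langle w,z_i\rangle<\tfrac12\}+\frac{4W+2}{\sqrt n}. \tag{3}$$

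The idea of the next proposition is to localize the *gradient* of the mean functional instead of $w$, in a norm that discounts the leading principal directions of the data. The resulting sets are covered by few small balls. The proof also uses two standard devices: Gaussian integration, as in [7], and peeling.

**Proposition 1.** *Let $G:\mathcal X\to\mathbb R$ be differentiable and $\mu$-strongly convex. Fix vectors $\|z_i\|\le1$ and $\Lambda$-Lipschitz functions $\varphi_i:\mathbb R\to[-1,1]$. Let $\xi_1,\dots,\xi_n$ be any independent centered variables, each lying in an interval of length $1$. Set*

$$N(w)=\frac1n\sum_i\xi_i\varphi_i(\langle w,z_i\rangle)z_i,\qquad k=\max\Big(1,\frac{256\Lambda^2}{\mu^2n}\Big).$$

*For $\delta\in(0,1]$, with probability at least $1-\delta$, all $w\in\mathcal X$ satisfy*

$$\|\nabla G(w)\|\le2\sqrt k\,\|\nabla G(w)+N(w)\|+\sqrt{\frac{6k+4\ln(2/\delta)}n}.$$

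*Proof.* The operator $\frac1n\sum_iz_i\otimes z_i$ has eigenvalues $\nu_j\ge0$ with $\sum_j\nu_j\le1$. Let $Q$ have the same eigenvectors, with eigenvalues $\max(1,k\nu_j)$, and let $\|g\|_*=\|Q^{-1/2}g\|$. Then $\|g\|_*\le\|g\|\le\sqrt k\|g\|_*$. Consider the nonrandom sets

$$\mathcal W_r=\{w:\|\nabla G(w)\|_*\le r\}.$$

*Covering.* Project the unit ball of $\|\cdot\|_*$ on the eigenvectors with $k\nu_j>1$. The image is an ellipsoid $E$ with semi-axes $\sqrt{k\nu_j}>1$. The balls of radius $1/2$ around a maximal $1$-separated subset of $E$ have disjoint interiors and lie in $\frac32E$. By volume, this subset has at most $\prod3\sqrt{k\nu_j}\le\prod3^{k\nu_j}\le3^k$ points. The discarded component has norm at most $1$, so $3^k$ balls of radius $\sqrt2$ cover the unit ball of $\|\cdot\|_*$. Now $\nabla G$ is a bijection whose inverse is $1/\mu$-Lipschitz. Hence $\mathcal W_r$ is covered by at most $3^k$ balls of radius $\sqrt2r/\mu$.

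*A scalar bound.* Fix $v\in\mathbb R^n$ and, for a set $B$, let $Z_B(v)=\sup_{w\in B}\sum_i\xi_iv_i\varphi_i(\langle w,z_i\rangle)$. Let $B$ be one of the covering balls. By symmetrization, replacing $\xi_i$ with $\epsilon_i(\xi_i-\xi_i')$, where $\xi'$ is an independent copy, can only increase $\mathbb EZ_B(v)$. As $|\xi_i-\xi_i'|\le1$, Theorem 2 gives

$$\mathbb EZ_B(v)\le\frac{\sqrt2\Lambda r}\mu\|v\|\le\frac{4\Lambda^2r^2}{\mu^2}+\frac{\|v\|^2}8\le\frac{nkr^2}{64}+\frac{\|v\|^2}8.$$

Theorem 1 applies with $c_i=|v_i|$. Summing over the balls,

$$\mathbb E\exp Z_{\mathcal W_r}(v)\le3^k\exp\big(nkr^2/64+\|v\|^2/4\big). \tag{4}$$

*Gaussian integration.* Let $g$ be an independent standard Gaussian vector in the span of the $z_i$, and take $v_i=\sqrt{k/n}\,\langle Q^{-1/2}g,z_i\rangle$. For every $w\in\mathcal W_r$,

$$\exp\big(nk\|N(w)\|_*^2/2\big)=\mathbb E_g\exp\big(\sqrt{nk}\,\langle g,Q^{-1/2}N(w)\rangle\big)\le\mathbb E_g\exp Z_{\mathcal W_r}(v).$$

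Here $\|v\|^2=\sum_j\omega_jg_j^2$ with $\omega_j=\min(1,k\nu_j)$. Since $1-\omega/2\ge2^{-\omega}$ on $[0,1]$,

$$\mathbb E_g\exp(\|v\|^2/4)=\prod_j(1-\omega_j/2)^{-1/2}\le2^{k/2}.$$

By (4), Fubini's theorem, Markov's inequality and $\ln(3\sqrt2)<3/2$,

$$\mathbb P\Big(\sup_{\mathcal W_r}\|N\|_*>r/4\Big)\le\exp\big(3k/2-nkr^2/64\big). \tag{5}$$

*Peeling.* Define $r_0$ by $nkr_0^2/64=3k/2+\ln(2/\delta)$, and let $r_j=2^jr_0$. At $r_j$ the bound (5) is at most $(\delta/2)^{4^j}$, and these numbers sum to at most $\delta$. Suppose that none of these events occurs. Given $w$, let $r=\|\nabla G(w)\|_*$ and take the least $j\ge0$ with $r\le r_j$. Then $\|N(w)\|_*\le r_j/4\le\max(r_0/4,r/2)$. The triangle inequality gives $r\le2\|\nabla G(w)+N(w)\|+r_0/4$. It remains to multiply by $\sqrt k$. □

**Proposition 2.** *Let $h>0$. For every noise-free sample, with probability at least $1-\delta$ over the noise, all stationary points of $\hat F_h$ satisfy*

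$$\Delta(w)-\frac h4\ \le\ F_h(w)-\min F_h\ \le\ \frac{768K^4\kappa^3}{n^2h^2}+\frac{K^2\kappa\,(12+8\ln(2/\delta))}n.$$

*Proof.* The first inequality follows from $0\le F_h-F_0\le h/4$. Rescale so that $R=1$ and $\lambda=1/\kappa$. Apply Proposition 1 to $G=F_h/(2K)$, the variables $\xi_i/K$, and $\varphi_i(\gamma)=(1+p(|\gamma|))/2$. Then

$$\mu=\frac1{2K\kappa},\qquad\Lambda=\frac1{4h},\qquad k\le1+\frac{64K^2\kappa^2}{nh^2}.$$

By (2), $\nabla G+N=\nabla\hat F_h/(2K)$, which vanishes at $w$. We conclude using $F_h(w)-\min F_h\le\kappa\|\nabla F_h(w)\|^2/2$. □

Comparing $h$ with $\kappa n^{-2/3}$ shows that $\kappa/n\le\kappa n^{-2/3}\le h+\kappa^3/(nh)^2$. Integrating over $\delta$ and using Lemma 1, we obtain

$$\mathcal E(n,\kappa,h)\lesssim\min\{1,\ h+\kappa^3/(nh)^2\}\qquad\text{for }\kappa\le n. \tag{6}$$

### 3.3 A Trap for Descent Methods

At score $\langle w,x\rangle=1$, examples observed as positive have a convex corner and examples observed as negative have a concave one. Unbiasedness rests on a cancellation between these corners. But an example with a coordinate of its own moves its score toward its observed label, by about $\kappa/n$. The corners then separate and leave a barrier of slope about $\min(1,\kappa/(nh))$.

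We turn this into a construction with three groups of points. Group $\mathsf T$ builds the barrier, and group $\mathsf M$ pulls $w$ toward it. Group $\mathsf H$ holds $w$ back until the barrier has formed. The use of many orthogonal directions to defeat uniform convergence is classical [15, 6], and groups of points with prescribed roles appear in [10].

Exchanging the classes if needed, assume $\eta^->0$. Let $\iota=1$ if $\eta^+=0$, and $\iota=0$ otherwise. Let $e_0,e_1,\dots$ be orthonormal, and write $w_j=\langle w,e_j\rangle$. Given $\lambda\in(0,1]$, $a\ge100$ and $\tau>0$, set

$$b=\frac{a^2}n,\quad d=\frac{K\eta^-b}{200},\quad q=1+h+d,\quad s=\min\Big(1,\frac d{2h}\Big),\quad U=\frac{\iota a}4+\frac{\lambda q}a+\tau.$$

The distribution $D$ is as follows. All its points have norm at most $\sqrt2a$.

| Group | Probability | True label $y$ | Point |
|---|---|---|---|
| $\mathsf T$ | $1/4$ | $(-1)^\iota$ | $x=ae_0+\sqrt\lambda\,ae_j$, with $j$ uniform in $\{2,\dots,n^3+1\}$ |
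| $\mathsf H$ | $1/4$ | $+1$ | $yx=z_{\mathsf H}=-8\tau e_0+10e_1$ |
| $\mathsf M$ | $1/2$ | $-1$ | $yx=z_{\mathsf M}=2Ue_0-e_1/10$ |

Let $\mathsf T_\pm$ be the examples of $\mathsf T$ with observed label $\pm1$. Both have positive probability, depending only on $\eta$. Let $\pi$ be that of $\mathsf T_-$. The parameters are *admissible* if

$$4Kb\le1,\qquad\frac{c_1a}{\sqrt n}\le\tau\le\min\Big(\frac1{100},\frac{\pi K\eta^-as}2\Big),\qquad\iota a\tau\le\frac1{10}. \tag{7}$$

Here $c_1\ge4K$ is a large enough constant depending on $\eta$, and the $O(\cdot)$ terms of this subsection do not depend on it. Admissibility implies $q\le1.6$ and $\sqrt n\ge10^4c_1$.

Let $\Omega$ be the event that the examples of $\mathsf T$ have distinct indices $j$, and that each of the six pairs (group, observed label) has frequency within $4/\sqrt n$ of its probability. A union bound and Chebyshev's inequality give $\mathbb P(\Omega)\ge1-\frac1{2n}-\frac1{16}\ge0.9$. On $\Omega$, both $\mathsf T_+$ and $\mathsf T_-$ are nonempty, and

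$$\nabla\hat F_h(w)=\lambda w-\frac1n\sum_{i\in\mathsf T}\alpha_{t_i}(f_i)x_i-\Big(\frac{p_{\mathsf H}}4+O(n^{-1/2})\Big)z_{\mathsf H}-\Big(\frac{p_{\mathsf M}}2+O(n^{-1/2})\Big)z_{\mathsf M}. \tag{8}$$

In this formula $f_i=\langle w,x_i\rangle$, $p_{\mathsf H}=p(\langle w,z_{\mathsf H}\rangle)$, $p_{\mathsf M}=p(\langle w,z_{\mathsf M}\rangle)$, and

$$\begin{aligned}\alpha_+(f)&=K[(1-\eta^-)p(f)+\eta^+p(-f)]\in[K\eta^+,2K],\\ \alpha_-(f)&=-K[\eta^-p(f)+(1-\eta^+)p(-f)]\in[-2K,-K\eta^-].\end{aligned} \tag{9}$$

For $i\in\mathsf T$ with index $j$, write $f_i=aw_0+\beta_i$ with $\beta_i=\sqrt\lambda\,aw_j$. Then

$$\sqrt\lambda\,a\,\partial_j\hat F_h(w)=\lambda\big(\beta_i-b\,\alpha_{t_i}(f_i)\big). \tag{10}$$

The next three lemmas assume that the parameters are admissible and that $\Omega$ holds.

**Lemma 2.** *Suppose that $f_i=q$ and $\beta_i\le2Kb$ on $\mathsf T_+$, and that $f_i\ge0$ on $\mathsf T_-$. Suppose also that (A) $w_1\le1/25$, or (B) $f_i\le q-2d$ on $\mathsf T_-$. Then $\partial_0\hat F_h(w)\ge\tau/2$. If $h=0$, this holds for both one-sided derivatives.*

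*Proof.* We have $aw_0\ge q-2Kb>0$, so $\lambda w_0\ge\lambda q/a-2Ka/n$. On $\mathsf T_+$ we have $\alpha_+(f_i)=K\eta^+$, and on $\mathsf T_-$ we have $\alpha_-(f_i)=-K(1-\eta^+)-K\eta^-p(f_i)$. Conditionally on $\mathsf T$, the variable $K\eta^+\mathbb I_{t=1}-K(1-\eta^+)\mathbb I_{t=-1}$ has mean $-\iota$. Under (B), $p(f_i)\ge s$ on $\mathsf T_-$. Therefore, by (7),

$$-\frac an\sum_{i\in\mathsf T}\alpha_{t_i}(f_i)\ge\frac{\iota a}4+2\tau\,\mathbb I_{(B)}-O(a/\sqrt n).$$

Under (A), $\langle w,z_{\mathsf H}\rangle\le2/5$, so $p_{\mathsf H}=1$. Since $p_{\mathsf M}\le1$ and $U\le a$, (8) gives

$$\partial_0\hat F_h(w)\ge\frac{\lambda q}a+\frac{\iota a}4+2\tau\big(\mathbb I_{(A)}+\mathbb I_{(B)}\big)-U-O(a/\sqrt n)\ge\tau-O(a/\sqrt n).$$

This is at least $\tau/2$ when $c_1$ is large. □

**Lemma 3.** *(a) $\hat F_h$ has a local minimum with $aw_0\le q$.*

*(b) Let $\lambda=1$ and $h>0$. All iterates of gradient descent from $0$, with constant step $0<\varsigma\le1/(2+4Ka^2/h)$, satisfy $aw_0\le q$.*

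*Proof.* (a) The functional is coercive and the problem reduces to finite dimension. So $\hat F_h$ has a minimizer $w$ on the half-space $aw_0\le q-bK\eta^+$. Suppose that $w$ is on the boundary. Minimality along each $e_j$ and (10) give $\beta_i=b\alpha_{t_i}(f_i)$ on $\mathsf T$.

On $\mathsf T_+$, (9) gives $f_i\ge q$, whence $\alpha_+(f_i)=K\eta^+$ and $f_i=q$. On $\mathsf T_-$, it gives $0\le q-3Kb\le f_i\le q-2d$. By Lemma 2, decreasing $w_0$ decreases $\hat F_h$, a contradiction. So $w$ is interior and is a local minimum.

(b) Write (8) as $w-V(w)$. The iterates obey $w^{m+1}=(1-\varsigma)w^m+\varsigma V(w^m)$. Thus $w^m$ is $\theta_m=1-(1-\varsigma)^m$ times a convex combination of values of $V$. By symmetry, $\beta_i$ takes a single value $\beta_\pm$ on each of $\mathsf T_\pm$. By (8) and (9), at $w^m$,

$$w_1^m\le4\theta_m,\qquad0\le\beta_+\le2Kb,\qquad-2Kb\le\beta_-\le-\theta_mK\eta^-b.$$

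Fix a point $x$ of $\mathsf T_+$. As $\beta_+\ge0$, it is enough to prove $\langle w^m,x\rangle\le q$ by induction. This holds for $m=0$. Assume it for $m$, and choose $u\ge0$ such that $\tilde w=w^m+ue_0$ satisfies $\langle\tilde w,x\rangle=q$.

At $\tilde w$, the scores on $\mathsf T_-$ equal $q-\beta_++\beta_-\ge0$. Condition (A) holds if $\theta_m\le1/100$, and (B) holds otherwise. By Lemma 2, (10) and (7),

$$\langle\nabla\hat F_h(\tilde w),x\rangle\ge a\tau/2-2Kb\ge0.$$

The gradient is Lipschitz with constant $1+2Ka^2/h\le1/(2\varsigma)$, and $\|x\|=\sqrt2a$. Hence

$$\langle w^{m+1},x\rangle=q-au-\varsigma\langle\nabla\hat F_h(w^m),x\rangle\le q-au+au/\sqrt2\le q.\qquad\square$$

**Lemma 4.** *Let $aw_0\le q$.*

*(a) If $\lambda=1$, then $\Delta(w)\ge\tau^2/8$.*

*(b) If $\iota=0$ and $w$ is stationary, then $\langle w,z_{\mathsf M}\rangle<0$.*

*Proof.* (a) By (1), it is enough to show $w_0^*\ge q/a+\tau/2$. Assume the contrary. Optimality gives $w^*=\frac1n\sum_ip_iz_i$ with $p_i\in[0,1]$, where $p_i=1$ at margins below $1$ and $p_i=0$ at margins above $1$. Let $A_{\mathsf H}$ and $A_{\mathsf M}$ be the sums of $p_i/n$ over $\mathsf H$ and $\mathsf M$. Then $w_1^*=10A_{\mathsf H}-A_{\mathsf M}/10\ge-1/10$. By (7),

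$$\langle w^*,z_{\mathsf M}\rangle\le2U(q/a+\tau/2)+0.01<0.9,$$

so $A_{\mathsf M}=1/2+O(n^{-1/2})$. If $A_{\mathsf H}>0$, then $10w_1^*\le1+8\tau w_0^*\le2$. Thus $A_{\mathsf H}\le0.03$ in all cases, and

$$w_0^*\ge-\iota a/4-0.24\tau+U-O(a/\sqrt n)=q/a+0.76\tau-O(a/\sqrt n).$$

For large $c_1$ this contradicts our assumption.

(b) By (8), $\lambda w_1=\frac52p_{\mathsf H}-\frac1{20}p_{\mathsf M}+O(n^{-1/2})$. If $\langle w,z_{\mathsf H}\rangle<1/2$, then $p_{\mathsf H}=1$ and $w_1\ge2$. This gives $\langle w,z_{\mathsf H}\rangle>19$, a contradiction. So $10w_1\ge1/2+8\tau w_0$, and

$$\langle w,z_{\mathsf M}\rangle\le(2U-0.08\tau)w_0-\tfrac1{200}\le2Uq/a-\tfrac1{200}<0,$$

because $U\le0.026$ and $q/a\le0.016$. □

### 3.4 The Exact Rate

We can now answer the question of Section 2.1.

**Proposition 3.** *There is $\kappa_0=\kappa_0(\eta)$ such that the following holds for $\kappa_0\le\kappa\le n$ and $0\le h\le1/2$. Under two-sided noise,*

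$$\mathcal E(n,\kappa,h)\asymp\min\Big\{1,\ h+\frac{\kappa^3}{n^2h^2}\Big\}.$$

*Under one-sided noise the same upper bound holds, and $\mathcal E\gtrsim h+\min\{1/\kappa,\ \kappa^3/(nh)^2\}$ if $\kappa\le\sqrt n$.*

*For $h>0$, both lower bounds also hold for the limit points of gradient descent on $\hat F_h$ started at $0$, with any constant step in $(0,\ C/(2+2K\kappa/h)]$.*

*Proof.* The upper bound is (6). For the lower bounds, rescale so that $\lambda=1$ and $R^2=\kappa$. With the stated steps, gradient descent has limit points and they are stationary.

*The term $h$.* Let $h>0$, and let $D$ be concentrated on one pair $(x,+1)$ with $\|x\|=2$. Then $\min F_0=1/8$. Let $\bar\xi$ be the average of the $\xi_i$. For large $\kappa_0$, we have $|\bar\xi|\le0.01$ with probability at least $0.9$. The margin of a stationary point satisfies $\gamma=4[p(\gamma)-\bar\xi(1+p(|\gamma|))]$. If $\gamma\le1+h/4$, then $p(\gamma)\ge3/8$ and so $\gamma\ge1.42$, which is impossible. Thus $\gamma>1+h/4$ and $\Delta\ge(\gamma^2-1)/8\ge h/16$.

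*The other term.* Use Section 3.3 with $a^2=c_2\kappa$, where $c_2=\min\{1/(4K),(100c_1)^{-2}\}$. For large $\kappa_0$,

$$a\ge100,\qquad2a^2\le\kappa,\qquad4Kb\le1,\qquad c_1a/\sqrt n\le1/100.$$

If $\kappa\le\sqrt n$, we also have $c_1a/\sqrt n\le1/(10a)$. Let $\tau$ be the largest value allowed by the upper bounds in (7). Since $s\asymp\min(1,\kappa/(nh))$,

$$\tau^2\asymp\min\{\kappa^{-\iota},\ \kappa^3/(nh)^2\}.$$

If $\tau\ge c_1a/\sqrt n$, the parameters are admissible. Lemmas 3 and 4(a) then give an excess of at least $\tau^2/8$ with probability at least $0.9$.

Otherwise $\tau=\pi K\eta^-as/2<c_1a/\sqrt n$, so $s\lesssim n^{-1/2}$. For large $\kappa_0$ this forces $h\gtrsim\kappa/\sqrt n\gtrsim\tau^2$, and the first example already gives the bound. □

Three consequences follow.

- For fixed $\kappa\ge\kappa_0$ and either kind of noise, $\mathcal E\to0$ if and only if $h\to0$ and $nh\to\infty$. The best width and the best excess both have order $n^{-2/3}$.
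- Without smoothing, no sample size rules out bad local minima for all distributions.
- Under two-sided noise, $\inf_h\mathcal E\asymp\min(1,\kappa n^{-2/3})$. Consistency of all local minima therefore requires $\kappa=o(n^{2/3})$. For the global minimizer of $\hat F_0$, $\kappa=o(n)$ is enough, by Lemma 1 and uniform closeness of values [17, 13].

## 4 Separable Data

We now turn to the classification error $\operatorname{err}(w)=\mathbb P_D(y\langle w,x\rangle\le0)$. Let $R=1$. Call $D$ *$\rho$-separable* if $y\langle u,x\rangle\ge\rho$ almost surely for some unit vector $u$.

A value of $C$ is *safe* for $n$ if, for every $\rho$-separable $D$, with probability at least $2/3$ all local minima of $\hat F_h$ have error at most $1/10$. Let $n^*(\rho,h)$ be the least $n_0$ such that every $n\ge n_0$ has a safe $C$. For the global minimizer alone, uniform closeness of values shows that $O(\rho^{-2})$ examples suffice.

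**Proposition 4.** *There is $\rho_0=\rho_0(\eta)>0$ such that, for $0<\rho\le\rho_0$ and $0\le h\le1/2$,*

$$n^*(\rho,h)\asymp\begin{cases}\rho^{-3}/h&\text{under two-sided noise,}\\ \rho^{-2}&\text{under one-sided noise.}\end{cases}$$

*Proof.* For both upper bounds, take $\varepsilon=1/(100K)$, $C=1/(\varepsilon\rho^2)$ and $w^\circ=2u/\rho$. All margins of $w^\circ$ are at least $2$, so $F_h(w^\circ)=2\varepsilon$.

*Two-sided noise, upper bound.* Let $n$ exceed a large multiple of $\rho^{-3}/h$. By Proposition 2, with probability at least $0.9$ every stationary point has $F_h(w)\le3\varepsilon$. Then $\|w\|\le3/\rho$, and the fraction of margins below $1/2$ is at most $6\varepsilon\le0.06$. Apply (3) with $\zeta=1$.

*One-sided noise, upper bound.* A flipped example now has $\xi_i=1$, and an unflipped one has $\xi_i\le0$. Since $p(|\gamma|)\le p(\gamma)$, the numbers $v_i=p(\gamma_i)-\xi_ip(|\gamma_i|)$ are nonnegative. They vanish if $\gamma_i>3/2$, and are at least $1$ if $\sigma_i=1$ and $\gamma_i<1/2$. Stationarity reads $\lambda(w+CN_0)=\frac1n\sum_iv_iz_i$. Hence

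$$\lambda\langle w+CN_0,\ w^\circ-w\rangle\ge\frac1n\sum_iv_i(2-\gamma_i)\ge\frac3{2n}\#\{i:\sigma_i=1,\ \gamma_i<\tfrac12\}. \tag{11}$$

If $n$ exceeds a large multiple of $\rho^{-2}$, then $\|CN_0\|\le1/\rho$ with probability at least $0.9$. The left side of (11) is nonnegative, so $w$ lies in the ball with diameter $[-CN_0,w^\circ]$, and $\|w\|\le3/\rho$. That side is also at most $\lambda\|w^\circ+CN_0\|^2/4\le9\varepsilon/4$. We apply (3) with $\zeta=\mathbb I_{\sigma=1}$ and use $1-\eta^y\ge1/K$ to get

$$\operatorname{err}(w)\le K\Big(\frac{3\varepsilon}2+\frac{12/\rho+2}{\sqrt n}\Big)\le\frac1{10}.$$

*One-sided noise, lower bound.* Let $D$ be uniform on the pairs $(e_j,+1)$, $1\le j\le m=\lfloor\rho^{-2}\rfloor$. It is $\rho$-separable. Stationary points lie in the span of the sample, so their error is at least $1/2$ when $n\le m/2$.

*Two-sided noise, lower bound.* If $h>0$, take $n=\lfloor c\rho^{-3}/h\rfloor$ for a small constant $c$. If $h=0$, take any $n\ge\rho^{-3}$. Once $c$ is fixed, $n\rho^2$ is as large as we wish for small $\rho_0$. We show that no $C$ is safe.

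Suppose first that $C\rho^2>1/10$. Use Section 3.3 with

$$\tau=\frac1{100},\qquad a=\frac{\tau}{\sqrt2\rho},\qquad\lambda=\frac{\tau^2}{C\rho^2}\le1.$$

Here $b\asymp1/(n\rho^2)$ and $as\asymp\min\{1/\rho,\ 1/(nh\rho^3)\}$. So the parameters are admissible if $c$, and then $\rho_0$, are small enough. The unit vector along $e_0+\tau e_1$ separates the three groups with margin at least $\tau$. Multiplying all points by $\rho/\tau$ gives a $\rho$-separable problem in the unit ball, with regularization parameter $C$. By Lemmas 3(a) and 4(b), with probability at least $0.9$ some local minimum misclassifies $\mathsf M$, which has probability $1/2$.

Suppose now that $C\rho^2\le1/10$. Let $D$ be uniform on the two positive points $z=\rho e_0+e_1/2$ and $z'=\rho e_0-e_1/4$. With probability at least $0.9$, every stationary point has the form $w=C(Az+A'z')$, where

$$A=\tfrac12p(\langle w,z\rangle)+O(n^{-1/2}),\qquad A'=\tfrac12p(\langle w,z'\rangle)+O(n^{-1/2}).$$

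In particular $\rho w_0\le1.1C\rho^2\le0.11$. If $\langle w,z\rangle\ge1/2$, then $2\langle w,z'\rangle=3\rho w_0-\langle w,z\rangle<0$. Otherwise $p(\langle w,z\rangle)=1$, so $w_1\ge C/10$ and $\langle w,z'\rangle\le C(1.1\rho^2-1/40)<0$. In both cases the error is at least $1/2$. □

## 5 Conclusion

We have determined how far the local minima of SloppySvm can be from the noise-free SVM. The smoothing width must exceed the influence of one example on its own score, and the best width has order $\kappa n^{-2/3}$. On separable data with two noisy classes, trusting every local minimum costs a factor $1/(h\rho)$ in sample size. With positive and unlabeled separable data it costs only a constant factor.

The lower bounds are worst-case statements, and their high-dimensional distributions depend on $n$. They concern local minima and gradient descent. We have not analyzed the trajectory of the BFGS solver used in [17], although the upper bounds apply to any stationary point that it returns. For one-sided noise on nonseparable data, our bounds match when $\kappa$ is fixed or $\kappa^2\le nh$. The exact dependence on $\kappa$ outside this range remains open.
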